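# A Pathwidth Dichotomy for Secure State Estimation beyond Sparse Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for exact secure state estimation usually rest on a global bound on the number of attacked sensors. In a large network that bound is set by the most weakly sensed state, although far larger attacks may be correctable. We study arbitrary correctable families of attack sets. The plant is a network of rational linear time-invariant subsystems of bounded order with local sensors, observed for at least as many steps as it has states. We give a layered search that, without noise, recovers the state and the attacked sensors in polynomial time whenever the interconnection graph has bounded pathwidth. It needs only a membership test for the family. Without that test, it still handles every attack set on which the minimum-cardinality estimator is always correct. On trees, both problems are NP-hard under randomized reductions, even with at most one attacked sensor per subsystem. Hence, if NP ≠ RP and the order bound is a large enough constant, a minor-closed class of topologies is tractable exactly when its pathwidth is bounded. The degree of our polynomial is exponential in the pathwidth, which is unavoidable under the randomized exponential time hypothesis. Bounded noise is tolerated, with a system-dependent gain that may be exponentially large.

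## 1 Introduction

Pipelines, distribution feeders and vehicle platoons consist of many small dynamical units, each coupled to a few others and monitored by its own sensors. An adversary who controls some of these sensors can mislead every controller that relies on them. Secure state estimation asks for the true state in spite of such corruption (Pasqualetti et al. 2013, Fawzi et al. 2014). Its computational difficulty lies in deciding which sensors to believe.

The standard guarantee assumes that at most $\bar s$ sensors are attacked and that the system remains observable after any $2\bar s$ sensors are removed (Shoukry & Tabuada 2016). This can be very pessimistic. If $N$ constant states are each read by three sensors of their own, then $\bar s=1$, yet $N$ simultaneous attacks are correctable if each triple suffers only one. A natural guarantee for a network should therefore cover local budgets and, more generally, any family of attack sets that leaves the state identifiable. We ask which topologies allow such a guarantee to be met efficiently.

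Consider networks of subsystems with at most $D$ states each, local sensors, rational noiseless data of bit length $L$, and a window at least as long as the total state dimension. We prove the following.

1. If the interconnection graph has pathwidth $k$, a deterministic layered search recovers the state in time $L^{2^{O((k+1)D)}}$, for every correctable family given by a membership test. There is no assumption on the number of attacks, on eigenvalue multiplicities or on conditioning. A version with no knowledge of the family succeeds on every attack set for which the minimum-cardinality estimator is always correct.
2. For $D\ge263$, both tasks are NP-hard on trees under randomized reductions. This holds for the simplest local budget, one attacked sensor per subsystem. Thus, if NP ≠ RP, bounded pathwidth is the exact boundary of tractability among minor-closed classes.
3. For such $D$, time $L^{2^{o(k)}}$ is impossible under the randomized exponential time hypothesis.

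The main step in the positive result is a counting theorem. At bounded pathwidth, if too many partial explanations of the data survive, then two of them together cover all the sensors that see some nonzero state. One of those two can then be discarded.

The closest earlier works are Luo et al. (2019) and Mao et al. (2022). Luo et al. assign one sensor per layer and test partial assignments for consistency, whereas the satisfiability approach of Shoukry et al. (2017) tests complete assignments. They observe nearly linear iteration counts, but their bound is exponential, and they leave it to the application whether the worst case occurs. We adopt their layers and their consistency test. Mao et al. prove NP-hardness without a uniqueness promise. They also decompose the problem by eigenvalues, an idea we use, and obtain polynomial time under eigenvalue observability, in particular for sparse observable systems with unit geometric multiplicities. In the networks considered here the multiplicities can grow linearly with the size.

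Local attack budgets appear in distributed estimation (Mitra & Sundaram 2019), and Jin et al. (2019) use tree decompositions to study the containment of attacks in power systems. Our correctability condition is the linear-code form of the condition of Hirt & Maurer (1997) for general adversary structures. Over a fixed finite field, codes of bounded width can be decoded by dynamic programming, on paths and on trees alike (Wolf 1978, Kashyap 2009). That method enumerates boundary values and does not apply over $\mathbb Q$. Kudria & Luo (2026) prove randomized NP-hardness of bounded distance decoding below half the minimum distance, whereas our hardness result concerns local budgets on trees. Separations of pathwidth from treewidth are uncommon, and Belmonte et al. (2020) give one in parameterized complexity.

Section 2 states the problem and Section 3 describes the search. Section 4 contains the guarantees and the lower bounds, Section 5 discusses their scope, and Section 6 concludes. The two main proofs are in the appendices.

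## 2 Problem Formulation

### 2.1 Networked Linear Systems under Attack

After the effect of known inputs is subtracted, the plant is
$$
x(t+1)=Ax(t),\qquad y(t)=Cx(t)+e(t),\qquad t=0,\dots,T-1,
$$
with $A\in\mathbb Q^{n\times n}$, $C\in\mathbb Q^{p\times n}$ and $T\ge n$. Let $C_i$ be row $i$ of $C$, and let $\mathcal O_i$ stack the rows $C_iA^t$. The record of sensor $i$ is
$$
Y_i=\mathcal O_ix_0+e_i+w_i, \tag{1}
$$
where $w_i$ accounts for any process and measurement noise. We take $w_i=0$ except in Section 4.3. The attacked set is $S_0=\{i:e_i\ne0\}$. A set used as a subscript denotes stacking over its sensors, and $[p]=\{1,\dots,p\}$. The data $Y$ are rational, and $L$ is the bit length of the input.

The plant is a *network of order $D$ on a graph $G$* if the following hold:

- The state is partitioned among the vertices of $G$, called subsystems, with at most $D$ coordinates each.
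- The block $A_{uv}$ vanishes whenever $u$ and $v$ are distinct and nonadjacent.
- Each sensor reads a single subsystem. A subsystem may have any number of sensors.

An ordering of the vertices has *separation* at most $k$ if each initial segment $U$ contains at most $k$ vertices with a neighbor outside $U$. The least such $k$ is the pathwidth of $G$ (Kinnersley 1992). For fixed $k$, such an ordering can be found in polynomial time (Bodlaender 1996). When $k$ varies, we regard the ordering as part of the input.

### 2.2 Secure State Estimation

An *attack structure* $\mathcal A$ is a nonempty family of subsets of $[p]$ that is closed under taking subsets. Let
$$
\sigma(x)=\{i:\mathcal O_ix\ne0\}
$$
be the set of sensors that see $x$. Two sets $S,S'$, possibly equal, *conflict* if $\sigma(x)\subseteq S\cup S'$ for some $x\ne0$. This is a rank test on $\mathcal O_{[p]\setminus(S\cup S')}$. We call $\mathcal A$ *correctable* if no two of its members conflict. For the family of all sets of size at most $\bar s$, correctability is $2\bar s$-sparse observability.

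A *referee* for a correctable structure takes a conflicting pair and names a member of the pair that is not in $\mathcal A$. A membership test provides a referee. A call to the referee counts as one step.

**Problem 1.** Given the network, the data $Y$, and a referee for a correctable structure that contains $S_0$, find $x_0$ and $S_0$.

The minimum-cardinality estimator, which is the objective in Luo et al. (2019), chooses $x$ to minimize $|\{i:Y_i\ne\mathcal O_ix\}|$. Call $S$ *reliable* if, for every attack signal supported within $S$, the true state is the unique minimizer.

**Proposition 1.**

(a) The data determine the state for all attacks in $\mathcal A$ if and only if $\mathcal A$ is correctable.

(b) A set $S$ is reliable if and only if $|\sigma(x)\cap S|<|\sigma(x)\setminus S|$ for all $x\ne0$.

(c) For an observable system, the reliable sets form a correctable structure $\mathcal R$. It has a polynomial-time referee that uses only $\mathcal O$.

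*Proof.* (a) If two states explain the data with attacked sets $S$ and $S'$, their difference is seen only within $S\cup S'$. Conversely, suppose $\sigma(x)\subseteq S\cup S'$. Put $Y_i=\mathcal O_ix$ on $S$ and $Y_i=0$ elsewhere. These data are explained by the state $0$ with an attack within $S$, and by the state $x$ with an attack within $S'$.

(b) Replacing $x_0$ by $x_0+x$ violates every sensor of $\sigma(x)\setminus S$ and repairs at most those of $\sigma(x)\cap S$. It repairs all of the latter when $e_i=\mathcal O_ix$ on $S$.

(c) The family $\mathcal R$ is closed under subsets. Given a conflicting pair, compute $x\ne0$ with $\sigma(x)\subseteq S\cup S'$. One of the two sets contains at least half of $\sigma(x)$, and by (b) it is not reliable. ∎

Under $2\bar s$-sparse observability, every set of size at most $\bar s$ is reliable. So the choice $\mathcal A=\mathcal R$ includes the usual guarantee and does not require $\bar s$ to be known.

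## 3 Layered Search-based Secure State Estimation

The search treats one eigenvalue at a time. For an eigenvalue $\lambda$ of $A$, put $K=\mathbb Q(\lambda)$ and
$$
E_\lambda=\{v\in K^n:Av=\lambda v\},\qquad \mathcal C_\lambda=CE_\lambda\subseteq K^p .
$$
If $v\in E_\lambda$ and $C_iv=0$, then $\mathcal O_iv=0$. Since rank does not change under field extension,
$$
\text{a nonzero word of }\mathcal C_\lambda\text{ supported in }S\cup S'\text{ implies that }S,S'\text{ conflict.} \tag{2}
$$

Let $\eta\in K^p$ be a corrupted word of $\mathcal C_\lambda$. A set $S\subseteq[\ell]$ is *exact at level $\ell$* if
$$
S=\{i\le\ell:c_i\ne\eta_i\}\quad\text{for some }c\in\mathcal C_\lambda .
$$
Over an infinite field, an affine space is not a finite union of proper affine subspaces. Hence $S$ is exact if and only if the equations $c_i=\eta_i$ for $i\in[\ell]\setminus S$ are solvable in $\mathcal C_\lambda$ and imply none of the equations $c_j=\eta_j$ for $j\in S$. Exactness is therefore a linear-algebra test.

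**Algorithm 1: Search$(\lambda,\eta)$**

1. Set $\mathcal F_0=\{\emptyset\}$.
2. For $\ell=1,\dots,p$:
   - Let $\mathcal F_\ell$ consist of the sets $S$ and $S\cup\{\ell\}$, for $S\in\mathcal F_{\ell-1}$, that are exact at level $\ell$.
   - While $\mathcal F_\ell$ contains a conflicting pair, delete the member named by the referee.
3. Take $S\in\mathcal F_p$ and return the $v\in E_\lambda$ with $C_iv=\eta_i$ for all $i\notin S$.

The deletion step compares partial assignments with one another. It can remove an assignment that is consistent with all the data examined so far.

Algorithm 2 assembles the state from such calls. It does not require $A$ to be diagonalizable.

**Algorithm 2: Estimate$(A,C,Y)$**

1. Factor the characteristic polynomial of $A$ as $\pi_1\cdots\pi_m$, with each $\pi_j$ monic and irreducible over $\mathbb Q$. Put $g_j=\pi_{j+1}\cdots\pi_m$ and $v_0=0$.
2. For $j=1,\dots,m$:
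   - Find a rational solution $v'$ of $\pi_j(A)v'=v_{j-1}$.
   - Let $\lambda$ be a root of $\pi_j$, let $r(z)=\pi_j(z)/(z-\lambda)$, and write $r(z)g_j(z)=\sum_{t<n}\alpha_tz^t$.
   - Put $\eta=\sum_{t<n}\alpha_ty(t)-Cr(A)v'$.
   - Expand Search$(\lambda,\eta)$ in the basis $1,\lambda,\dots,\lambda^{\deg\pi_j-1}$. Let $d\in\mathbb Q^n$ be the last coefficient, and set $v_j=v'+d$.
3. Return $v_m$ and $\{i:Y_i\ne\mathcal O_iv_m\}$.

**Example 1.** Three sensors read one constant state, and $\eta=(5,2,2)$. Use the referee for $\mathcal R$. Two sets conflict exactly when their union is $\{1,2,3\}$.

| Level | Exact sets generated | Sets kept |
|---|---|---|
| 1 | $\emptyset,\{1\}$ | both |
| 2 | $\{2\},\{1\},\{1,2\}$ | all three |
| 3 | $\{2,3\},\{1\},\{1,2,3\}$ | $\{1\}$ |

The search returns the value $2$.

## 4 Correctness, Complexity, and Lower Bounds

### 4.1 Completeness and Optimality

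**Theorem 2.** Without noise, Algorithm 2 solves Problem 1 on every graph. In particular, with the referee for $\mathcal R$, it returns the unique minimum-cardinality explanation whenever $S_0$ is reliable.

*Proof.* First consider Algorithm 1. Suppose that $\eta$ differs from $Cv$, where $v\in E_\lambda$, exactly on a set $S^*\in\mathcal A$. Each prefix $S^*\cap[\ell]$ is exact and belongs to $\mathcal A$, so it is never deleted. Hence $S^*\in\mathcal F_p$.

Let $S\in\mathcal F_p$, and let $\tilde v\in E_\lambda$ match $\eta$ outside $S$. Then $\tilde v-v$ is seen only within $S\cup S^*$. These two sets do not conflict, so $\tilde v=v$.

For Algorithm 2 we show by induction that $v_j=g_j(A)x_0$. The case $j=0$ is the Cayley–Hamilton theorem. In step $j$, put $d^*=g_j(A)x_0-v'$. Then $\pi_j(A)d^*=0$, so $r(A)d^*\in E_\lambda$. For $i\notin S_0$ we have $\eta_i=C_ir(A)d^*$. The search therefore returns $r(A)d^*$.

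The state $x_0$ is rational, being the unique solution of the equations of the unattacked sensors. Thus $d^*$ is rational. The divided difference $(\pi_j(z)-\pi_j(\lambda))/(z-\lambda)$ is monic of degree $\deg\pi_j-1$ as a polynomial in $\lambda$. The last coefficient of $r(A)d^*$ is therefore $d^*$, which completes the induction. Finally, $g_m=1$. ∎

### 4.2 Complexity Analysis

For a subspace $\mathcal C\subseteq K^p$, let $\mathcal C_{\le\ell}$ and $\mathcal C_{>\ell}$ consist of its words supported in $[\ell]$ and in $[p]\setminus[\ell]$, respectively. The *width* of $\mathcal C$ is
$$
\max_\ell\ \dim\ \mathcal C/(\mathcal C_{\le\ell}+\mathcal C_{>\ell}).
$$
In coding theory this is the state dimension of the minimal trellis. The *modal width* $\omega$ of the plant, for a given order of the sensors, is the largest width of the spaces $\mathcal C_\lambda$. It never exceeds the largest geometric multiplicity of $A$, and it can be much smaller.

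**Theorem 3.** Consider Problem 1 without noise.

(a) At the end of every level of every call to Algorithm 1,
$$
|\mathcal F_\ell|\le\big(3p(\omega+2)\big)^{14\cdot9^{\omega}}. \tag{3}
$$

(b) Algorithm 2 runs in deterministic time $L^{O(9^\omega)}$.

(c) In a network of order $D$, list the sensors subsystem by subsystem along an ordering of separation $k$. Then $\omega\le(2k+1)D$.

*Proof.* Part (a) is proved in Appendix A. The idea is to attach a potential between $0$ and $2\omega+2$ to each pair of partial assignments. Passing to a suitable subfamily raises the potential by one, at the cost of about a cube root in the size of the family.

(b) A level generates at most $2|\mathcal F_{\ell-1}|$ sets and examines each pair once. Factoring takes polynomial time (Lenstra et al. 1982). A linear system over $K$ is a rational linear system whose dimensions are larger by a factor of at most $n$. The vectors $v_j=g_j(A)x_0$ have polynomial bit length, so no growth accumulates between calls. There are at most $n$ calls.

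(c) Fix a sensor $\ell$. Let $u$ be its subsystem and let $U$ be the set of subsystems before $u$. Let $\partial U$ consist of the members of $U$ with a neighbor outside $U$. For $v\in E_\lambda$, let $v^U$ agree with $v$ on $U$ and vanish elsewhere. Impose the conditions
$$
v=0\ \text{ on }\partial U\cup\{u\},\qquad Av^U=0\ \text{ on }\partial U .
$$
These are at most $(2k+1)D$ linear conditions, and they imply $Av^U=\lambda v^U$. Indeed, on $U\setminus\partial U$ this equation is the same as for $v$, and everywhere else both sides vanish. Thus $Cv=Cv^U+C(v-v^U)$ is the sum of a word supported before $\ell$ and a word supported after $\ell$. ∎

One might expect this result to extend from paths to trees, as dynamic programming does. The next theorem rules that out unless NP = RP. Let $\mathcal A_1$ be the family of sets that contain at most one sensor of each subsystem.

**Theorem 4.** From a 3-CNF formula $\psi$ on $\nu$ variables one can construct, in polynomial time, a network of order $263$ on a tree, an ordering of separation $O(\log\nu)$, and noiseless data with $T=n$. If $\psi$ has exactly one satisfying assignment, then:

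(a) $\mathcal A_1$ is correctable;

(b) the data come from a state $x_0$ and an attacked set $S_0\in\mathcal A_1\cap\mathcal R$;

(c) the satisfying assignment can be read from $x_0$.

*Proof.* A recursive gadget forces every state that could cause a conflict to be proportional to an integer vector of polynomial bit length. For such vectors, polynomially many global equations can be packed into one, and a tree can enforce that one equation. The details are in Appendix B. ∎

The randomized exponential time hypothesis states that 3-SAT on $\nu$ variables has no bounded-error algorithm with running time $2^{o(\nu)}$.

**Corollary 5 (dichotomy).** Fix $D\ge263$ and a minor-closed class $\mathcal G$ of graphs, and assume NP ≠ RP. For noiseless networks of order $D$ on graphs in $\mathcal G$, the following are equivalent.

1. $\mathcal G$ has bounded pathwidth.
2. Problem 1 is solvable in polynomial time.
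3. Problem 1 restricted to $\mathcal A=\mathcal A_1$ is solvable in polynomial time.
4. Problem 1 restricted to $\mathcal A=\mathcal R$ is solvable in polynomial time.

Under the randomized exponential time hypothesis, neither restricted problem can be solved in time $L^{2^{o(k)}}$ on trees with an ordering of separation $k$.

*Proof.* Theorems 2 and 3 give 1 ⇒ 2. Both $\mathcal A_1$ and $\mathcal R$ have polynomial-time referees, so 2 implies 3 and 4.

The graphs that exclude a fixed forest as a minor have bounded pathwidth (Robertson & Seymour 1983). So if 1 fails, then $\mathcal G$ contains every tree.

Valiant & Vazirani (1986) give a randomized polynomial-time map that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. Introducing a variable for each gate converts the result to 3-CNF without changing the number of solutions. Apply Theorem 4, run the estimator under a clock, and check the assignment it yields. By repetition, a polynomial-time estimator as in 3 or 4 gives NP = RP.

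These instances have $L=\nu^{O(1)}$ and $k=O(\log\nu)$. Time $L^{2^{o(k)}}$ would therefore solve 3-SAT in randomized time $2^{\nu^{o(1)}}$. ∎

### 4.3 Secure State Estimation with Noise

Exact rank tests cannot be applied directly to noisy data. We first round the data by lattice reduction, in the spirit of Frank & Tardos (1987).

**Proposition 6.** From $(A,C,T)$ one can compute in polynomial time a number $\Gamma$ with the following property. Suppose that in Problem 1 the data satisfy (1) with $\|w\|\le\bar w$, for a given rational $\bar w>0$. Then polynomial-time preprocessing and one run of Algorithm 2 produce $\hat x$ and $\hat S$ such that
$$
\|\hat x-x_0\|\le\Gamma\bar w,\qquad
\{i:\|e_i\|>2\Gamma\bar w\}\subseteq\hat S\subseteq S_0 .
$$

*Proof.* Let $m=pT$. Cramer's rule and Hadamard's inequality give an integer $\beta\ge\max(1,\|\mathcal O\|)$ of polynomial bit length with two properties:

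- For every sensor set $I$, the left kernel of $\mathcal O_I$ is spanned by integer vectors of norm at most $\beta$.
- If $\mathcal O_I$ has full column rank, its least singular value is at least $1/\beta$.

Let $I_0=[p]\setminus S_0$. Each of the spanning vectors $h$ for $I_0$, extended by zeros, satisfies $|h^\top Y|\le\beta\bar w$. It therefore gives a vector of norm at most $2\beta$ in the lattice $\{(h,h^\top Y/\bar w):h\in\mathbb Z^m\}$.

Compute a reduced basis $b_1,\dots,b_m$ of this lattice, with Gram–Schmidt vectors $b_j^*$. It satisfies $\|b_j\|\le2^{(i-1)/2}\|b_i^*\|$ for $j\le i$ (Lenstra et al. 1982). Let $r$ be the last index with $\|b_r^*\|\le2\beta$, or $r=0$ if there is none. Every lattice vector of norm at most $2\beta$ lies in the span of $b_1,\dots,b_r$, and these basis vectors have norm at most $2^m\beta$.

Let the rows of $M$ be the $h$-parts of $b_1,\dots,b_r$, and put $R=m2^m\beta$. Then
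$$
\|M\|\le R,\qquad \|MY\|\le R\bar w,\qquad \det(MM^\top)\ge1 .
$$
So the orthogonal projection $\tilde Y$ of $Y$ onto $\ker M$ satisfies $\|\tilde Y-Y\|\le R^m\bar w$. If $r=0$, take $\tilde Y=Y$.

The left kernel of $\mathcal O_{I_0}$ annihilates $\tilde Y_{I_0}$, so $\tilde Y_{I_0}=\mathcal O_{I_0}\hat x$ for some $\hat x$. Thus $\tilde Y$ is a noiseless instance whose attacked set lies within $S_0$, and Algorithm 2 returns $\hat x$. We have $\|\hat x-x_0\|\le\beta(1+R^m)\bar w$.

Put $\Gamma=1+\beta^2(1+R^m)$. Then $\|Y_i-\mathcal O_i\hat x-e_i\|\le\Gamma\bar w$ for every $i$. Let $\hat S$ consist of the sensors whose residual norm exceeds $\Gamma\bar w$. ∎

## 5 Discussion

Correctability is essential to Theorem 3, because without it the minimum-cardinality problem is NP-hard even on paths. To see this, take a Subset Sum instance $a_1,\dots,a_N$ with target $b$. Give node $j$ of a path a block of two variables $(\mu_j,\mu_j')$, a variable $s_j$, and the equations
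$$
\mu_j+\mu_j'=1,\qquad s_j=s_{j-1}+a_j\mu_j,
$$
with $s_0=0$ and $s_N=b$. Build the plant and the data as in Appendix B.3. Every state violates at least one sensor in each subsystem. Some state violates exactly one in each if and only if the instance is solvable.

The results have three limitations.

- They classify worst-case complexity. The exponent in (3) is large, and we report no experiments.
- The gain $\Gamma$ may be exponential in $L$. We do not obtain the noise threshold of Shoukry et al. (2017) and Luo et al. (2019) in polynomial time.
- The hard instances use coefficients with polynomially many bits, and attacks far larger than their global budget $\bar s$. Theorem 4 makes no claim about well-conditioned trees, or about trees with a global budget and $2\bar s$-sparse observability.

## 6 Conclusion

For rational networks of bounded order and bounded pathwidth, with noiseless data and $T\ge n$, a layered search corrects every correctable attack structure in polynomial time, given a referee. It does so by comparing partial assignments in pairs, which leaves polynomially many of them at each layer. For order at least $263$, this is impossible on trees unless NP = RP, so pathwidth determines which minor-closed classes are tractable. It remains open which networks admit an efficient estimator whose noise gain is also close to optimal.

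## Appendix A. Proof of Theorem 3(a)

Fix a call to Algorithm 1 and a level $\ell$. Write $\mathcal C=\mathcal C_\lambda$, $\mathcal F=\mathcal F_\ell$ and $q=\omega+1$. We use only that the members of $\mathcal F$ are exact and that, by (2), no nonzero word of $\mathcal C$ is supported in the union of two of them.

The counting step adapts the branching argument behind the lemma of Sauer (1972). It is combined with an induction on the rank of a transfer map, a device familiar from the theory of matrix semigroups.

### A.1 A potential for pairs of assignments

Define the space
$$
\mathcal D=\{(t,\ c-t\eta,\ t):t\in K,\ c\in\mathcal C\},
$$
with positions $0,\dots,p+1$. In this appendix, a *word* is an element of $\mathcal D$.

An *interval* is $I=(a,b]=\{a+1,\dots,b\}$ with $0\le a\le b\le\ell$. An empty interval keeps its location $a$. Positions $0,\dots,a$ are *left of* $I$, and positions $b+1,\dots,p+1$ are *right of* $I$. A *pattern* on $I$ is a set of trusted sensors $P=I\setminus S$ with $S\in\mathcal F$. Patterns restrict to patterns on subintervals. They have two properties.

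- **(P1)** Each pattern on $I$ is the set of zeros in $I$ of some word. This follows from exactness, with $t=1$.
- **(P2)** If $P,Q$ are patterns on $I$, a word that vanishes outside $I$ and on $P\cap Q$ is zero. Indeed, it has $t=0$, so it is an element of $\mathcal C$ supported in the union of two members of $\mathcal F$.

Fix an ordered pair of patterns $P,Q$ on $I$. Let $Z_I$ be the space of words that vanish on $P$. Let $Z_I^{l}$ and $Z_I^{r}$ be its subspaces of words that also vanish left of $I$ and right of $I$, respectively. Put
$$
\rho_I=\dim Z_I/(Z_I^l+Z_I^r).
$$
This *rank* depends only on $P$. It counts the independent signals that can cross $I$ without disturbing a trusted sensor.

Let $W_I$ be the space of vectors $f\in K^P$ that vanish on $P\cap Q$ and satisfy
$$
f=z|_P=z'|_P
$$
for some word $z$ that vanishes left of $I$ and some word $z'$ that vanishes right of $I$. The *potential* of the pair is
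$$
\varphi_I(P,Q)=2\rho_I-\dim W_I .
$$
For a subinterval $J$, the symbols $Z_J,\rho_J,W_J,\varphi_J$ refer to the restricted patterns.

**Lemma A.1.** Let $J$ be a subinterval of $I$, and put $\delta=\rho_J-\rho_I$.

(a) We have $\delta\ge0$, and $Z_I+Z_J^l+Z_J^r$ has codimension at most $\delta$ in $Z_J$.

(b) We have $\dim W_I\le\rho_I\le q$. Hence $0\le\varphi_I\le2q$.

(c) There is a subspace of $W_J$ of codimension at most $\delta$ whose members, extended by zeros, lie in $W_I$. Hence $\varphi_I\le\varphi_J-\delta$.

*Proof.* (a) Consider the natural map $Z_I\to Z_J/(Z_J^l+Z_J^r)$. Let $g$ be in its kernel, and write $g=z^l+z^r$ with $z^l\in Z_J^l$ and $z^r\in Z_J^r$.

The word $z^l$ vanishes left of $J$ and on $P\cap J$, and it equals $g$ right of $J$. Therefore $z^l\in Z_I^l$. In the same way, $z^r\in Z_I^r$. So the kernel lies in $Z_I^l+Z_I^r$, and the image has dimension at least $\rho_I$. The target has dimension $\rho_J$, which gives both claims.

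(b) An empty interval has rank at most $\omega+1$, because $\dim\mathcal D=\dim\mathcal C+1$. Part (a) then gives $\rho_I\le q$.

For $f\in W_I$, the words $z$ and $z'$ are unique modulo $Z_I^l$ and $Z_I^r$, respectively, and $z-z'\in Z_I$. Thus $f\mapsto z-z'$ defines a linear map
$$
W_I\longrightarrow Z_I/(Z_I^l+Z_I^r). \tag{4}
$$
Suppose that $z-z'=z^l+z^r$ with $z^l\in Z_I^l$ and $z^r\in Z_I^r$. The word $z-z^l=z'+z^r$ vanishes outside $I$ and on $P\cap Q$, so it is zero by (P2). Its restriction to $P$ is $f$. Hence (4) is injective.

(c) Apply the map (4) on $J$. By (a), the vectors $f\in W_J$ for which
$$
z-z'=g+z^l+z^r,\qquad g\in Z_I,\quad z^l\in Z_J^l,\quad z^r\in Z_J^r,
$$
form a subspace of codimension at most $\delta$. For such an $f$, the words $z-z^l$ and $z'+z^r$ differ by $g$, so they agree on all of $P$. The first vanishes left of $J$, the second vanishes right of $J$, and both equal $f$ on $P\cap J$.

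Their common restriction to $P$ is therefore $f$ extended by zeros, and it belongs to $W_I$. Consequently $\dim W_I\ge\dim W_J-\delta$, and $\varphi_I\le\varphi_J-2\delta+\delta$. ∎

The next lemma shows that the potential also drops when two patterns disagree between two shared stretches of minimal rank.

**Lemma A.2.** Let $a\le a'<i\le b'\le b$, and put
$$
I=(a,b],\qquad J=(a,a'],\qquad J'=(i,b'],\qquad I'=(i,b].
$$
Suppose that $P$ and $Q$ agree on $J$ and on $J'$, that $i\in P\setminus Q$, and that $\rho_J=\rho_{J'}=\rho_I$. Then $\varphi_I\le\varphi_{I'}-1$.

*Proof.* Since $J'\subseteq I'\subseteq I$, we have $\rho_{I'}=\rho_I$. By Lemma A.1(c), extension by zeros embeds $W_{I'}$ in $W_I$. The embedded vectors vanish at $i$, so it suffices to find $f\in W_I$ with $f_i\ne0$.

By (P1), there is a word $z$ whose set of zeros in $I$ is $Q$. It lies in $Z_J$, so Lemma A.1(a) gives
$$
z=g+z^l+z^r,\qquad g\in Z_I,\quad z^l\in Z_J^l,\quad z^r\in Z_J^r .
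$$
On the part of $P$ right of $J$, the word $z^l$ equals $z$. In particular $z^l\in Z_{J'}$. A second use of Lemma A.1(a) gives
$$
z^l=g'+h^l+h^r,\qquad g'\in Z_I,\quad h^l\in Z_{J'}^l,\quad h^r\in Z_{J'}^r .
$$

Put $f=(z^l-h^l)|_P=h^r|_P$. The word $z^l-h^l$ vanishes left of $I$, and $h^r$ vanishes right of $I$. The first expression shows that $f$ vanishes on $P\cap J$ and equals $z$ on $P\cap(a',i]$. The second shows that $f$ vanishes on $P\cap I'$.

Thus $f$ vanishes on $P\cap Q$, and so $f\in W_I$. Moreover $f_i=z_i\ne0$. ∎

### A.2 Counting patterns

For an integer $t\ge0$, let $M_t$ be the largest size of a set $\mathcal H$ of patterns on a common interval such that every ordered pair from $\mathcal H$ has potential at least $t$. Pairs of equal patterns are included. By Lemma A.1(b),
$$
|\mathcal F|\le M_0,\qquad M_{2q+1}=0 .
$$
We prove that
$$
M_t\le(q+1)(1+2pM_{t+1})^3. \tag{5}
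$$

Take such a set $\mathcal H$ on $I=(a,b]$. Write $M=M_{t+1}$ and $B=1+2pM$. For $0\le u\le q$, let $\mathcal H_u$ consist of the members of rank $u$ on $I$. It is enough to show that $|\mathcal H_u|\le B^3$.

*Restrictions of higher rank.* Fix a subinterval, and consider the restrictions of members of $\mathcal H_u$ that have rank greater than $u$ there. By Lemma A.1(c), every ordered pair of them has potential at least $t+1$. So there are at most $M$ such restrictions.

*Anchors.* Suppose that $P\in\mathcal H_u$ has rank $u$ on $(i,b]$. Its *anchor at $i$* is the pair $(J,P\cap J)$, where $J=(i,j]$ is the shortest interval starting at $i$ on which $P$ has rank $u$. Either $J$ is empty, or $P$ has rank greater than $u$ on $(i,j-1]$. In the second case there are at most $p$ choices of $j$, at most $M$ restrictions to $(i,j-1]$, and two choices at position $j$. Hence at most $B$ anchors occur at any $i$.

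*Forks.* Every member of $\mathcal H_u$ has an anchor at $a$. Fix one such anchor, on $(a,a']$, and let $\mathcal H'$ be the set of members that have it. A *fork at $i$* is a pattern on $(i,b]$ that is the restriction of two members of $\mathcal H'$, one containing $i$ and one not. Necessarily $i>a'$. Reading the members of $\mathcal H'$ from right to left arranges them as the leaves of a binary tree whose branching nodes are the forks. So $|\mathcal H'|$ is one more than the number of forks.

Fix $i$. At most $M$ forks at $i$ have rank greater than $u$. Divide the others into at most $B$ classes according to their anchor at $i$.

Let $P',Q'$ be forks in the same class, possibly equal. Extend them to $P,Q\in\mathcal H'$ with $i\in P$ and $i\notin Q$. These two patterns share their anchors at $a$ and at $i$. Lemma A.2 gives
$$
\varphi_{(i,b]}(P',Q')\ge\varphi_I(P,Q)+1\ge t+1 .
$$
Each class therefore has at most $M$ members, and
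$$
|\mathcal H'|\le1+p(M+BM)\le B^2 .
$$
Summing over the anchors at $a$ gives $|\mathcal H_u|\le B^3$, which proves (5).

Finally, put $X_t=1+2pM_t$ and $\kappa=3p(q+1)$. Then $X_{2q+1}=1$, and (5) gives $X_t\le\kappa X_{t+1}^3$. Therefore
$$
|\mathcal F|\le X_0\le\kappa^{(3^{2q+1}-1)/2}\le\big(3p(\omega+2)\big)^{14\cdot9^\omega}. \qquad ∎
$$

## Appendix B. Proof of Theorem 4

We first build a system of linear equations on a tree. Each node owns some variables and some equations, and its equations involve only its own variables and those of its neighbors. Some nodes have one designated *block* of variables, and own the equation stating that the block sums to $1$. All other equations are homogeneous.

A solution is *proper* if every block is a standard basis vector. A *ghost* is a real solution of the homogeneous system, in which the block sums are $0$, with at most two nonzero entries in each block. Each block of a ghost is thus zero or of the form $\alpha(\delta_a-\delta_{a'})$ with $a\ne a'$, where $\delta_a$ is a standard basis vector. We want a proper solution that encodes the satisfying assignment, and no nonzero ghost.

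### B.1 A gadget with integral ghosts

Put $B_h=16^{16^h}$. We define rooted trees $\mathcal T_h$. The root owns two variables $u,u'$, called *ports*. An ordered list of $2^{h+1}$ variables is designated as the *terminals*.

The tree $\mathcal T_0$ is a single node. It has a block $(\theta_{ab})_{0\le a,b\le15}$ and the equations
$$
u=\sum_{a,b}a\,\theta_{ab},\qquad u'=\sum_{a,b}b\,\theta_{ab}.
$$
Its terminals are $u$ and $u'$.

The root of $\mathcal T_{h+1}$ owns four further variables $u_1,\dots,u_4$. It has six children, namely a copy of $\mathcal T_h$ for each pair $i<j$ in $\{1,2,3,4\}$. Its equations set the ports of child $ij$ equal to $(u_i,u_j)$, and require
$$
u=u_1+(B_h+1)u_2,\qquad u'=u_3+(B_h+1)u_4 .
$$
Its terminals are those of child $12$, followed by those of child $34$.

By induction, in every solution and in every ghost, $u$ is a fixed linear form in the first half of the terminals, and $u'$ is the same form in the second half.

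**Lemma B.1.**

(a) Every assignment of values in $\{0,\dots,15\}$ to the terminals of $\mathcal T_h$ extends to a proper solution.

(b) Every ghost of $\mathcal T_h$ is a real multiple of an integer vector whose entries have absolute value at most $B_h$.

(c) A ghost whose two ports vanish is zero.

*Proof.* For $h=0$, part (a) is immediate. A nonzero ghost has block $\alpha(\delta_{ab}-\delta_{a'b'})$ and ports $\alpha(a-a',b-b')\ne0$. This gives (b) and (c).

Assume the lemma for $h$, and write $B=B_h$.

(a) Split the terminal values into four consecutive quarters. Give child $ij$ the quarters $i$ and $j$ as its terminal values. All ports equated with the same $u_i$ then agree.

(b) If $u_1=\dots=u_4=0$, all children vanish by (c), and the ghost is zero. Otherwise scale the ghost so that some $u_i$ equals $1$. For each $j\ne i$, the child indexed by $i$ and $j$ shows that $u_j$ is a ratio of two integers of absolute value at most $B$.

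Each nonzero child equals $\alpha$ times an integer vector bounded by $B$, and it has a nonzero port, which equals some $u_j$. Hence $\alpha$ is rational, $|\alpha|\le B$, and the denominator of $\alpha$ is at most $B^2$. Multiply the ghost by the product of these denominators, which is at most $B^{12}$. All variables of the children, and all the $u_j$, become integers bounded by $B^{14}$. The new ports are integers bounded by $(B+2)B^{14}\le B^{16}=B_{h+1}$.

(c) If $u=0$ and $u_2\ne0$, then $|u_1/u_2|=B+1$. This contradicts (b) for child $12$. So $u=0$ forces $u_1=u_2=0$, and likewise $u'=0$ forces $u_3=u_4=0$. All children then vanish. ∎

### B.2 Encoding the formula

We may assume that $\nu\ge5$, by adding variables forced by unit clauses. For each set $V$ of four variables of $\psi$, introduce a block $\mu_V$ indexed by the 16 assignments to $V$, numbered $0,\dots,15$. Repeat some of the sets so that the number of blocks is the next power of two, $N=2^{h+1}$.

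Let $E\mu=0$ be the following local consistency equations, in the style of Sherali & Adams (1990).

- Any two blocks have the same marginal on their common variables.
- $\mu_V(a)=0$ whenever $a$ violates a clause whose variables all lie in $V$.

The matrix $E$ has polynomially many rows, and its entries lie in $\{0,\pm1\}$.

**Lemma B.2.** Suppose that $\psi$ has at most one satisfying assignment. If $E\mu=0$, and each block sums to zero and has at most two nonzero entries, then $\mu=0$.

*Proof.* A nonzero block has a nonzero marginal on some variable $j$. Write this marginal as $\alpha(\delta_1-\delta_0)$. Every block with $j\in V$ has the same marginal, so
$$
\mu_V=\alpha(\delta_{a_V}-\delta_{a_V'}),\qquad a_V(j)=1,\quad a_V'(j)=0 .
$$
The marginals on pairs $\{j,i\}$ show that $a_V(i)$ and $a_V'(i)$ do not depend on $V$. They therefore define two global assignments, which differ at $j$. The variables of any clause, together with $j$, lie in some $V$. Hence both assignments satisfy $\psi$, a contradiction. ∎

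We now place these equations on the tree. Pair the $N$ blocks with the terminals of $\mathcal T_h$. Put each block at a new leaf, attached to the node that owns its terminal. The leaf owns the block-sum equation, and the equation stating that $\sum_aa\,\mu_V(a)$ equals the terminal.

Let $\Theta=16N\cdot15!\,B_h+1$. In place of $E\mu=0$, we impose the single equation
$$
\sum_r\Theta^r(E\mu)_r=0. \tag{6}
$$
To enforce (6) locally, give every node one more variable $s$. At a new leaf, $s$ equals the contribution of that leaf's block to the left side of (6). At every other node, $s$ equals the sum of the children's values. The root also requires $s=0$.

The tree has $O(6^h)$ nodes and height $h+1=O(\log\nu)$, and all coefficients have polynomial bit length. Its depth-first preorder has separation at most $h+1$, because any listed vertex with an unlisted neighbor is an ancestor of the next vertex.

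Suppose that $\psi$ has exactly one satisfying assignment. Its restrictions define basis vectors $\mu_V$ with $E\mu=0$. By Lemma B.1(a), these extend to a proper solution $x^*$ on the whole tree.

We claim that the whole tree has no nonzero ghost. Take any ghost. By Lemma B.1(b), it can be scaled so that all terminals are integers bounded by $B_h$. A nonzero block $\mu_V=\alpha(\delta_a-\delta_{a'})$ has terminal value $\alpha(a-a')$, where $1\le|a-a'|\le15$. Thus $15!\,\mu$ is an integer vector bounded by $15!\,B_h$.

Each number $15!\,(E\mu)_r$ is then an integer of absolute value less than $\Theta$. By (6), the first nonzero one would be divisible by $\Theta$, so $E\mu=0$. Lemma B.2 gives $\mu=0$. The terminals therefore vanish, and so do the root ports. By Lemma B.1(c), all variables of $\mathcal T_h$ vanish. The variables $s$ vanish as well, which proves the claim.

### B.3 The plant and the data

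Write all the equations as $Hx=b$. Introduce one state $\xi_r$ for each equation, located at the node that owns it. The dynamics are
$$
x(t+1)=x(t),\qquad \xi(t+1)=\xi(t)+Hx(t).
$$
This is a network on the same tree. Its largest subsystems are the copies of $\mathcal T_0$. Each has $259$ variables and $4$ equations, so the order is $263$.

Place one sensor on each block variable, and three sensors on each $\xi_r$. Take $T=n$. In the data, every block sensor reports $0$ at all times, and each sensor of $\xi_r$ reports $t\,b_r$ at time $t$. These data can be written down without knowing $x^*$.

They are produced by the initial state $(x^*,0)$ when, in each block, the sensor of the entry equal to $1$ is attacked. So $S_0\in\mathcal A_1$. The blocks $\mu_V$ of this state give the satisfying assignment, which proves (c).

Next, suppose that a state $(x,\xi)$ is seen by at most two sensors in every subsystem. The sensors of each $\xi_r$ come in threes, so none of them sees it. Therefore $\xi=0$ and $Hx=0$. Each block has at most two nonzero entries, so $x$ is a ghost, and hence $x=0$. The union of two members of $\mathcal A_1$ contains at most two sensors of each subsystem. This proves (a).

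It remains to show that $S_0$ is reliable. Take a nonzero state. If the attacked sensor of a subsystem sees it, then so does an unattacked sensor of that subsystem. Indeed, either the block has a second nonzero entry, or its sum is nonzero. In the latter case, the state $\xi_r$ of the block-sum equation is not constant, so its sensors see the state.

Thus, in every subsystem, at least as many unattacked sensors as attacked sensors see the state. By the proof of (a), some subsystem has at least three sensors that see it, and at most one of them is attacked. Summing over the subsystems gives the strict inequality in Proposition 1(b). Hence $S_0\in\mathcal R$, which completes (b). ∎
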